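# Exponentially Accurate Finite Width Expansions for Kernels and Predictions in Deep Mean Field Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a series in inverse width can describe the kernels and predictions of a deep network that learns features. Bordelon and Pehlevan derived such a series formally from dynamical mean field theory. For networks with at least two hidden layers, trained for any fixed number of gradient steps, we prove that the error after $K$ terms is at most $C^{K+1}K!\,N^{-K}$, simultaneously for all orders $K$ and widths $N$. Keeping a number of terms proportional to $N$ therefore gives an error $\mathcal O(e^{-cN})$. Both bounds are optimal up to the constants. The activation may have kinks, so ReLU is covered, and neither the learning rate nor the feature learning strength needs to be small. The expansion extends to the generating function of the order parameters. This yields a closed formula for the propagator and shows that it predicts tail probabilities with small relative error. Besides mild conditions on the inputs and the loss, we assume that the limiting error signals do not vanish. This always holds for logistic loss and holds generically for square loss. Without it, the $1/N$ correction can be replaced by one of size at least $N^{-1/2}$.

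## 1 Introduction

In the mean field, or maximal update, parameterization, a deep network continues to learn features as its width $N$ tends to infinity. Its kernels and predictions, collected in a vector $q$ of order parameters, converge to a deterministic limit $q_\infty$. This limit is described by dynamical mean field theory (DMFT) [2] and by tensor programs [3].

Bordelon and Pehlevan [1] developed the corresponding finite width theory. Their Proposition 1 writes the average $\langle O(q)\rangle_N$ over initializations as a saddle point integral and expands it in powers of $1/N$. Their Proposition 2 expresses the leading covariance, or propagator, in the form $D^{-1}\kappa D^{-\top}$. The derivation is formal, and they leave both its justification and a detailed study of the higher orders open.

Justifying each order separately would not say how much information the series contains, because the remainder constants could grow arbitrarily fast with the order. It is also unclear that the series exists for ReLU. The training map is then discontinuous, while each further order appears to require more derivatives of it. In this paper we resolve both issues for a fixed number of gradient steps. Our contributions are the following.

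1. We prove the expansion to all orders, with remainder $C^{K+1}K!\,N^{-K}$. Optimal truncation is exponentially accurate in the width (Theorem 1).
2. The result holds for piecewise $C^2$ Lipschitz activations, including ReLU, leaky ReLU, ELU, GELU and tanh. Invertibility of the limiting kernels is proved rather than assumed.
3. We prove the same expansion in the presence of a source term $e^{Nj\cdot q}$ and identify the propagator (Theorem 2). Tail estimates with relative error follow (Corollary 1).
4. We show that the factorial and the exponential cannot be improved, and that our assumption on the error signals is generic and cannot be dropped (Propositions 2 and 3).

### 1.1 Related Works

At initialization, rigorous finite width expansions of fixed order are known, including for non-smooth activations [4, 5, 6]. During training, central limit theorems are known for one hidden layer [7, 8] and for a different multilayer scaling [9]. For the present scaling, quantitative tensor program limits [10, 11] and couplings [12] bound the distance to the infinite width limit.

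The closest rigorous result is that of Wen et al. [13]. They prove a central limit theorem for smooth tensor programs in which scalars do not feed back into matrix products. For training, this covers polynomial activations and losses. We know of no earlier result that gives factorial remainder bounds for trained deep networks, or an expansion to all orders for trained deep ReLU networks.

Our proof uses several classical ideas. Gaussian conditioning comes from [14, 15], and its finite rank projection also enters the covariance in [13]. Writing disorder-averaged dynamics as a tilt of independent sites goes back to Ben Arous and Guionnet [16]. Laplace asymptotics for tilted sums were studied in [17]. Our cutoffs are those of Ehrenpreis [18], and the final step is a form of analytic stationary phase [19]. What we add is a choice of coordinates in which the tilt is an analytic function of one finite Gram matrix, however rough the activation. We also give an exponentially accurate treatment of the singular constraints created by backpropagation.

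## 2 Problem Setup

We consider $L\ge2$ hidden layers of width $N$ and inputs $x_1,\dots,x_P\in\mathbb R^{d_0}$:

$$h^1_\mu=\frac{W^0x_\mu}{\sqrt{d_0}},\qquad h^{\ell+1}_\mu=\frac{W^\ell\phi(h^\ell_\mu)}{\sqrt N},\qquad f_\mu=\frac{w^L\cdot\phi(h^L_\mu)}{\gamma N}.$$

The weights $\theta$ are initially independent standard Gaussians. For $0\le t<T$ they are updated by

$$\theta(t+1)=\theta(t)-\eta_t\gamma^2N\,\nabla_\theta\sum_{\mu\in\mathcal B_t}\mathcal L(f_\mu,y_\mu).\tag{1}$$

Here $\gamma,\eta_t>0$ and the batches $\mathcal B_t$ are deterministic. Inputs that lie in no batch are test points. Everything except $N$ is fixed, and positive constants $C,c$ may depend on these data.

Let $\Delta_\mu(t)=-\partial_f\mathcal L(f_\mu(t),y_\mu)$ and $g^\ell_\mu=\gamma N\,\partial f_\mu/\partial h^\ell_\mu$. We abbreviate a sample and a time $0\le t\le T$ by $a=(\mu,t)$. The order parameters are $q=\mathrm{Vec}\{f_a,\Phi^\ell_{ab},G^\ell_{ab}\}$, where

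$$\Phi^\ell_{ab}=\tfrac1N\,\phi(h^\ell_a)\cdot\phi(h^\ell_b),\qquad G^\ell_{ab}=\tfrac1N\,g^\ell_a\cdot g^\ell_b.$$

We make three assumptions.

- **(A1)** The activation $\phi$ is Lipschitz and not affine. Outside a finite set of *break points* it is $C^2$ with bounded second derivative. At break points, backpropagation uses any fixed values of $\dot\phi$. Each $\partial_f\mathcal L(\cdot,y_\mu)$ is real analytic with polynomial growth.
- **(A2)** The inputs are nonzero and pairwise non-parallel. No input is orthogonal to all the inputs of a batch.
- **(A3)** The infinite width error signals satisfy $\Delta^\infty_\mu(t)\ne0$ for $t<T$ and $\mu\in\mathcal B_t$.

The limit $\Delta^\infty_\mu(t)$ is constructed below using (A3) only at earlier times, so the assumption is not circular. It is automatic for logistic loss. Section 5 treats square loss.

## 3 The Mean Field Limit in Single Site Coordinates

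Call $a=(\mu,t)$ *active* if $t<T$ and $\mu\in\mathcal B_t$. Write $b\prec a$ if $b$ is active and strictly earlier in time than $a$. Put $\tilde\Delta_a=\eta_t\gamma\Delta_\mu(t)$ for active $a$, and $\tilde\Delta_a=1$ otherwise.

Let $A^\ell=W^\ell(0)/\sqrt N$ for $1\le\ell<L$. Summing the updates (1) gives $g^\ell_a=\dot\phi(h^\ell_a)\odot z^\ell_a$ and

$$\begin{aligned}
h^{\ell+1}_a&=A^\ell\phi(h^\ell_a)+\sum_{b\prec a}\tilde\Delta_b\,\Phi^\ell_{ab}\,g^{\ell+1}_b,\\
z^\ell_a&=A^{\ell\top}g^{\ell+1}_a+\sum_{b\prec a}\tilde\Delta_b\,G^{\ell+1}_{ab}\,\phi(h^\ell_b),\\
z^L_a&=w^L(0)+\sum_{b\prec a}\tilde\Delta_b\,\phi(h^L_b).
\end{aligned}\tag{2}$$

In the first layer we use the rescaled signal $\tilde z_a=\tilde\Delta_az^1_a$. The first layer equation then contains no order parameter:

$$h^1_a=\frac{W^0(0)x_a}{\sqrt{d_0}}+\sum_{b\prec a}\frac{x_a\cdot x_b}{d_0}\,\dot\phi(h^1_b)\odot\tilde z_b.\tag{3}$$

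List the vectors $h^\ell_a$ $(2\le\ell\le L)$, $z^\ell_a$ $(2\le\ell<L)$ and $\tilde z_a$ as $s^1,\dots,s^n\in\mathbb R^N$, in the order in which they are computed. Within a step, all forward passes precede all backward passes. Let $s^0_i=(w^0_i,w^L_i)$ consist of row $i$ of $W^0(0)$ and entry $i$ of $w^L(0)$. The state of *site* $i$ is $s_i=(s^0_i,\dots,s^n_i)$. By (3), it determines the $i$th entry of every $h^1_a$.

Let $v(s)$ be the vector of the following *features* of one site:

- all coordinates of $s$, and all $\phi(h^\ell_a)$ with $1\le\ell\le L$;
- all $\dot\phi(h^1_a)\tilde z_a$, and all $\dot\phi(h^\ell_a)z^\ell_a$ with $1<\ell<L$;
- all $\dot\phi(h^L_a)w^L$, and all $\dot\phi(h^L_a)\phi(h^L_b)$ with $b\prec a$.

The map $v$ may be discontinuous, but it depends neither on $N$ nor on any order parameter. Our basic variable is the Gram matrix

$$Q=\frac1N\sum_{i=1}^Nv(s_i)v(s_i)^\top.$$

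Let $v_{(k)}$ collect the features that involve only $s^0,\dots,s^k$. Let $Q_{(k)}$ be the corresponding block of $Q$, and let $\mathbf v_{(k)}$ be the matrix with rows $v_{(k)}(s_i)$.

**Proposition 1.** *Assume (A1)–(A3). There are a matrix $Q_\infty$ and a number $\delta_0>0$ with the following properties. Call $Q_{(k)}$ good if its entries are within $\delta_0$ of those of $Q_\infty$. When $Q_{(k-1)}$ is good, the conditional law of $s^k$ given $s^0,\dots,s^{k-1}$ is that of*

$$\mathbf v_{(k-1)}\alpha_k+\tau_k(I-\Pi_k)\zeta^k,\qquad \Pi_k=\tfrac1N\mathbf v_{(k-1)}B_k^\top B_k\mathbf v_{(k-1)}^\top,\qquad \zeta^k\sim\mathcal N(0,I_N).\tag{4}$$

*The vector $\alpha_k$, the scalar $\tau_k\ge c$ and the matrix $B_k$ are analytic functions of $Q_{(k-1)}$ near the closure of the good set, and they do not depend on $N$. They satisfy $B_kQ_{(k-1)}B_k^\top=I_{r_k}$ for some $r_k\geq0$, so $\Pi_k$ is an orthogonal projection of rank $r_k$. For good $Q$, the order parameters are an analytic function $q(Q)$.*

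The proof is in App. A. Freezing $Q$ and dropping the projections gives the *single site law* $\nu_Q$. Under this law $s^0$ is standard Gaussian and

$$s^k=\alpha_k(Q)\cdot v_{(k-1)}+\tau_k(Q)\zeta^k,\qquad \zeta^k\sim\mathcal N(0,1)\ \text{independent}.\tag{5}$$

We write $\mathbb E_Q$ for its expectation, and $\nu_\infty,\mathbb E_\infty$ when $Q=Q_\infty$. The matrix $Q_\infty$ is constructed block by block so that $Q_\infty=\mathbb E_\infty[vv^\top]$. By Lemma 3 below, $q$ converges in probability to $q_\infty=q(Q_\infty)$.

## 4 Fluctuations Around Mean Field Theory to All Orders

An *observable* is a Borel function $O(q)$ of polynomial growth that is real analytic near $q_\infty$. Predictions, losses, entries of the tangent kernel and products of these are all observables.

**Theorem 1.** *Assume (A1)–(A3). For every observable $O$ there are numbers $O_0=O(q_\infty),O_1,O_2,\dots$ and a constant $C$ such that, for all $N\ge1$ and $K\ge0$,*

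$$\Big|\langle O(q)\rangle_N-\sum_{k<K}\frac{O_k}{N^k}\Big|\le\frac{C^{K+1}K!}{N^K}.\tag{6}$$

*In particular, the choice $K=\lfloor N/(eC)\rfloor$ gives an error $\mathcal O(e^{-cN})$.*

The proof justifies a saddle point integral of the kind used in [1]. In App. D we construct a holomorphic action $S$ and a Jacobian $\mathcal J$ on a finite dimensional cube such that

$$\langle O(q)\rangle_N=\frac{\int e^{NS(x)}\mathcal J(x)\,O(q(x))\,dx}{\int e^{NS(x)}\mathcal J(x)\,dx}+\mathcal O(e^{-cN}).$$

Write $S(x)=-\frac12x^\top Hx+V(x)$, where $H\succ0$ and $V(x)=\mathcal O(|x|^3)$. The coefficients are Gaussian averages of polynomials:

$$O_k=\mathbb E_{x\sim\mathcal N(0,H^{-1})}\ [t^{2k}]\Big\{O(q(tx))\,\frac{\mathcal J(tx)}{\mathcal J(0)}\,e^{V(tx)/t^2}\Big\},\tag{7}$$

where $[t^{2k}]$ extracts a Taylor coefficient.

The propagator has two ingredients, both computed from the single site law. We regard $vv^\top$ as a vector.

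- The *sensitivity* is $D=I-\partial_Q\mathbb E_Q[vv^\top]\big|_{Q_\infty}$. The derivative acts on the density of $\nu_Q$, so it requires no derivative of $v$.
- The *uncoupled variance* is
$$\kappa=\mathrm{Cov}_\infty(vv^\top)-\sum_{l=1}^r\mathbb E_\infty[\psi_l\,vv^\top]\otimes\mathbb E_\infty[\psi_l\,vv^\top].$$
Here $\psi=(\zeta^kB_kv_{(k-1)})_{k\le n}\in\mathbb R^r$ and $r=\sum_kr_k$. The subtracted term reflects the reuse of each weight matrix in the backward pass.

**Theorem 2.** *Assume (A1)–(A3) and let $O$ be an observable. There are $j_0,C>0$ and holomorphic functions $\Gamma(j),O_k(j)$ on the complex ball $|j|<j_0$ such that*

$$Z_N(j):=\big\langle O(q)\,e^{Nj\cdot(q-q_\infty)}\,\mathbf 1\{|q-q_\infty|\le1\}\big\rangle_N$$

*satisfies, for all $N\ge1$, $K\ge0$ and $|j|<j_0$,*

$$\Big|e^{-N\Gamma(j)}Z_N(j)-\sum_{k<K}\frac{O_k(j)}{N^k}\Big|\le\frac{C^{K+1}K!}{N^K}.\tag{8}$$

*Here $O_k(0)=O_k$. The function $\Gamma$ does not depend on $O$, and $\Gamma(j)=\frac12j^\top\Sigma j+\mathcal O(|j|^3)$. The operator $D$ is invertible, and*

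$$\Sigma=q'(Q_\infty)\,D^{-1}\kappa D^{-\top}\,q'(Q_\infty)^\top.\tag{9}$$

The indicator is there because we do not assume that $q$ has exponential moments. Both theorems are proved in App. B–E. They have the following consequences (App. F.1).

**Corollary 1.** *Assume (A1)–(A3).*

1. *We have $\sqrt N(q-q_\infty)\Rightarrow\mathcal N(0,\Sigma)$, $\langle q\rangle_N=q_\infty+\mathcal O(N^{-1})$ and $\mathrm{Cov}(q)=\Sigma/N+\mathcal O(N^{-2})$.*
2. *If $O$ has polynomial growth and is only $C^{2K}$ near $q_\infty$, the expansion holds with error $\mathcal O(N^{-K})$.*
3. *Let $X$ be a linear function of $q-q_\infty$ with variance $\varsigma^2>0$ under $\mathcal N(0,\Sigma)$. Uniformly for $0\le z\le c\sqrt N$ and large $N$,*
$$\Big|\log\frac{\mathbb P(\sqrt NX\ge\varsigma z)}{\mathbb P(\mathcal N(0,1)\ge z)}\Big|\le\frac{C(1+z^3)}{\sqrt N}.$$

Thus the propagator alone determines tail probabilities, with vanishing relative error, up to $o(N^{1/6})$ standard deviations.

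## 5 The Series Can Diverge, and Vanishing Errors Can Destroy It

Neither bound in Theorem 1 can be improved, apart from the constants.

**Proposition 2.** *For every network satisfying (A1)–(A3), there is a bounded observable with $|O_k|\ge c^kk!$ for all $k\ge1$. There is another with all $O_k=0$ and $\langle O\rangle_N\ge e^{-CN}$.*

Assumption (A3) is generic, and some condition of this kind is needed.

**Proposition 3.**

1. *Assume (A1), (A2), and $\partial_f\mathcal L(0,y_\mu)\ne0$ for every training input. For square loss this means nonzero labels. Then (A3) holds for Lebesgue almost every schedule $(\eta_0,\dots,\eta_{T-1})$.*
2. *Take ReLU, square loss, $L=2$, $P=T=1$, $|x_1|^2=d_0$ and $y_1=0$. The mean field dynamics are then stationary. The quantity $O=\frac1N|g^1_1(1)-g^1_1(0)|^2$ is linear in $q$ and has mean field value $0$, but $\langle O\rangle_N\ge cN^{-1/2}$ for large $N$.*

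The proofs are in App. F.2 and F.3.

## 6 Discussion

For deep nonlinear networks and a fixed number of steps, the inverse width series determines averages over initializations up to an exponentially small error. Kinks in the activation do not affect this. Every multiplication by a hidden weight matrix supplies fresh Gaussian noise, so the dependence on the order parameters can be placed in a Gaussian density, where it is analytic.

Our results do not cover the whole formal scope of [1]. The argument uses a hidden-to-hidden weight matrix and invertible kernels, which excludes one hidden layer, linear networks and gradient flow. We do not track how the constants depend on $P$, $T$ and $L$. Our action is written in different variables from that of [1], and we have not compared the two Hessians entry by entry. It would be interesting to know whether Borel summation can recover the exponentially small remainder for natural observables such as the loss.

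# Appendix

## A Deriving the Recursion

### A.1 Linear Independence of the Fields

**Lemma 1.** *Regard the fields as functions of the site variable $s$, modulo Lebesgue null sets. For each $\ell\ge1$, the family $(\phi(h^\ell_a))_a$ is linearly independent. So is $(g^\ell_a)_a$ for each $\ell\ge2$, whatever the values of the scalars $\tilde\Delta_b$.*

*Proof.* For $\ell\ge2$, the $\phi(h^\ell_a)$ are non-constant functions of distinct coordinates. For $1<\ell<L$, the coefficient of $z^\ell_a$ in a relation $\sum_a\beta_ag^\ell_a=0$ gives $\beta_a=0$. For $\ell=L$, the coefficient of $w^L$ gives $\sum_a\beta_a\dot\phi(h^L_a)=0$. Since $\dot\phi$ is not almost everywhere constant, again $\beta=0$.

It remains to treat the first layer. Put $\bar x_\mu=x_\mu/\sqrt{d_0}$. By (3), $h^1_{(\mu,t)}=w^0(t)\cdot\bar x_\mu$, where

$$w^0(t)=w^0+\sum_{b\prec(\mu,t)}\dot\phi(h^1_b)\,\tilde z_b\,\bar x_b.$$

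Suppose that $\sum_{t'\le t}F_{t'}(w^0(t'))=0$ almost everywhere, where $F_{t'}(w)=\sum_{\mu'}\beta_{\mu't'}\phi(w\cdot\bar x_{\mu'})$, and that $\beta_{\mu t}\ne0$. We claim that $F_t$ is constant along some direction not orthogonal to $x_\mu$.

If $t=0$, then $F_0\equiv0$ and the claim holds. Otherwise use (A2) to choose $\nu\in\mathcal B_{t-1}$ with $x_\nu\cdot x_\mu\ne0$. Consider a point at which no $w^0\cdot\bar x_{\mu'}$ is a break point and all $\tilde z_b$ vanish except $\tilde z=\tilde z_{(\nu,t-1)}$. The relation is continuous at such a point, so it holds there:

$$F_t\big(w^0+\dot\phi(w^0\cdot\bar x_\nu)\,\tilde z\,\bar x_\nu\big)=-\sum_{t'<t}F_{t'}(w^0)\qquad\text{for all }\tilde z\in\mathbb R.$$

Let $J$ be an open interval on which $\dot\phi\ne0$. For a dense set of $w^0$ in the slab $\{w^0\cdot\bar x_\nu\in J\}$, the function $F_t$ is thus constant on the line through $w^0$ parallel to $x_\nu$. Every line in this direction meets the slab, and $F_t$ is continuous. The claim follows.

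For each $\mu'\ne\mu$, choose a direction orthogonal to $x_{\mu'}$ but not to $x_\mu$. Differentiate $F_t$, as a distribution, along these $P-1$ directions and along the direction in the claim. This gives $\phi^{(P)}=0$. A Lipschitz polynomial is affine, which contradicts (A1). ∎

### A.2 Proof of Proposition 1

We use Gaussian conditioning [14, 15]. Let $A$ be one of the matrices $A^\ell$ or its transpose. Suppose that the products revealed so far are $AX$ and $A^\top X'$, where $X$ and $X'$ have full column rank and each column was determined by previously revealed quantities. Let $Ax$ be the next product, and let $x^\perp$ be the component of $x$ orthogonal to the columns of $X$. Conditionally on the past,

$$Ax\overset{d}=AX(X^\top X)^{-1}X^\top x+X'(X'^\top X')^{-1}(A^\top X')^\top x^\perp+\frac{|x^\perp|}{\sqrt N}(I-\Pi)\zeta.\tag{10}$$

Here $\Pi$ projects onto the columns of $X'$, and $\zeta$ is standard Gaussian.

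We proceed by induction on $k$, starting with the standard Gaussian law for $s^0$. Suppose that $\nu_\infty$ has been constructed on $s^0,\dots,s^{k-1}$. Define the corresponding block of $Q_\infty$ as $\mathbb E_\infty[v_{(k-1)}v_{(k-1)}^\top]$.

We use (2), together with $f_a=z^L_a\cdot\phi(h^L_a)/(\gamma N)$ and $z^1_a=\tilde z_a/\tilde\Delta_a$. They show, successively, that all scalars computed so far are analytic functions of $Q_{(k-1)}$ near this block. They also show that $x$ and the columns of $X,X',AX,A^\top X'$ are linear combinations of the columns of $\mathbf v_{(k-1)}$, with analytic coefficients. The divisions by $\tilde\Delta_a$ are permitted by (A3).

By (5), the law constructed so far has an everywhere positive density. Lemma 1 therefore shows that the limiting Gram matrices of $[X,x]$ and of $X'$ are positive definite. Hence all coefficients in (10) are analytic near the limit, and $|x^\perp|/\sqrt N$ is bounded below there.

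Write $X'=\mathbf v_{(k-1)}\tilde B^\top$ and set $B_k=(\tilde BQ_{(k-1)}\tilde B^\top)^{-1/2}\tilde B$. Add the sum in (2) to (10), and multiply by $\tilde\Delta_a$ if $s^k=\tilde z_a$. The result is (4), with $\tau_k=|x^\perp|/\sqrt N$ or $\tau_k=|\tilde\Delta_a||x^\perp|/\sqrt N$. In the second case, (A3) makes $\tau_k$ positive and analytic.

Extend $\nu_\infty$ by (5). After $n$ steps, choose $\delta_0$ small enough for all of them. ∎

## B Localization and Smoothing

The Gaussian law in (4) is degenerate. For $0\le\sigma<1$, define the *$\sigma$-process* by

$$s^k=\mathbf v_{(k-1)}\alpha_k+\tau_k\big(I-(1-\sigma)\Pi_k\big)\zeta^k.$$

If $Q_{(k-1)}$ is not good, we use $\alpha_k(Q_\infty)$, $\tau_k(Q_\infty)$ and $\Pi_k=0$ instead. All these processes are driven by the same $s^0,\zeta^1,\dots,\zeta^n$. We denote their states and Gram matrices by $s^\sigma$ and $Q^\sigma$.

If $Q$ is good, then so is every $Q_{(k)}$. Hence the network and the $0$-process have the same law on the event that $Q$ is good, and this event has the same probability for both.

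### B.1 Regularity of the Features

**Lemma 2.** *We have $|v(s)|\le C(1+|s|)$. Let $R\ge2$ and $0<\varepsilon<1$. Outside a set of Lebesgue measure at most $R^C\varepsilon^c$, every $s$ with $|s|_\infty\le R$ is the center of a ball of radius $\varepsilon$ on which $v$ is $C^1$ with derivative at most $R^C$. In particular, $v$ is $C^1$ near almost every point.*

*Proof.* The growth bound follows from (3), since $\phi$ is Lipschitz and $\dot\phi$ is bounded.

Let $\mathrm{gap}(s)$ be the least distance from a preactivation $h^\ell_a(s)$ to a break point. Where $\mathrm{gap}>0$ and $|s|_\infty\le R+1$, differentiate (3) one time step after another. This shows that all preactivations and features are $C^1$ there, with derivatives at most $R^C$. The ball therefore has the stated property whenever $\mathrm{gap}(s)>R^C\varepsilon$.

It remains to bound the measure of the set where the gap is small. Preactivations in layers $\ell\ge2$ are coordinates of $s$. By (3), a first layer preactivation is the last term of a sequence

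$$X_k=X_{k-1}+\beta_k(s^0,\dots,s^{k-1})\,s^k,$$

where $X_0$ is a nonzero linear form in $s^0$. For $s$ uniform on the cube, let $m_k(\varepsilon)$ be the probability that $X_k$ is within $\varepsilon$ of a given point. Then $m_0(\varepsilon)\le C\varepsilon$. Separating the cases $|\beta_k|\ge\sqrt\varepsilon$ and $|\beta_k|<\sqrt\varepsilon$ gives

$$m_k(\varepsilon)\le\sqrt\varepsilon+m_{k-1}(2R\sqrt\varepsilon).$$

Thus $m_n(\varepsilon)\le CR^2\varepsilon^{2^{-n}}$, which suffices. ∎

### B.2 Exponentially Small Smoothing Is Harmless

**Lemma 3.** *For every $\iota>0$ there are $C,c>0$ such that:*

*(a) for all $\sigma$, $\ \mathbb P\big(|Q^\sigma-Q_\infty|+\max_i|s^\sigma_i|^2/N>\iota\big)\le Ce^{-cN}$;*

*(b) for $\sigma=e^{-\iota N}$, $\ \mathbb P\big(|Q^\sigma-Q^0|>e^{-cN}\big)\le Ce^{-cN}$.*

*Proof of (a).* Let $\bar s_i$ be the independent samples from $\nu_\infty$ obtained from (5) with the same driving variables. They are sub-Gaussian, because $v$ grows linearly. Write $\|\cdot\|_N$ for the root mean square over sites. Say that a quantity *vanishes* if it exceeds any fixed positive level with probability at most $Ce^{-cN}$, uniformly in $\sigma$.

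Suppose that $\|s^{k'}-\bar s^{k'}\|_N$ vanishes for all $k'<k$. Define

$$b_M(s)=\sup_{s'}\big\{|v_{(k-1)}(s')-v_{(k-1)}(s)|^2-M|s'-s|^2\big\}.$$

For large $M$ we have $0\le b_M(s)\le C(1+|s|^2)$. Also $b_M(s)\to0$ as $M\to\infty$ at every continuity point. By Lemma 2 and dominated convergence, $\mathbb E_\infty b_M\to0$. Moreover,

$$\|v_{(k-1)}(s)-v_{(k-1)}(\bar s)\|_N^2\le\frac1N\sum_ib_M(\bar s_i)+M\sum_{k'<k}\|s^{k'}-\bar s^{k'}\|_N^2.$$

Choosing $M$ large and applying Chernoff's bound shows that the left side vanishes. Chernoff's bound for $v(\bar s_i)v(\bar s_i)^\top$ then shows that the deviations of $Q_{(k-1)}$, $\alpha_k$ and $\tau_k$ from their limits vanish. Given the past, $|\Pi_k\zeta^k|^2$ is chi-square with at most $r_k$ degrees of freedom, so $\|\Pi_k\zeta^k\|_N$ vanishes too. Subtracting the two recursions shows that $\|s^k-\bar s^k\|_N$ vanishes.

By induction, $\|s-\bar s\|_N$ and $|Q^\sigma-Q_\infty|$ vanish. Finally, $\max_i|s_i|/\sqrt N\le\|s-\bar s\|_N+\max_i|\bar s_i|/\sqrt N$ vanishes.

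*Proof of (b).* Let $s_i$ now denote the sites of the $0$-process. Let $E$ be the event that $(\Pi_k)_{ii}\le\frac12$ for all $k,i$. Since $(\Pi_k)_{ii}\le C(1+|s_i|^2)/N$, part (a) gives $\mathbb P(E^c)\le Ce^{-cN}$.

The condition $(\Pi_k)_{ii}\le\frac12$ is determined by the past. When it holds, $s^k_i$ is conditionally Gaussian with variance at least $\tau_k^2/2$. Iterated conditioning therefore gives, for every Borel set $\mathcal A$,

$$\mathbb P(\{s_i\in\mathcal A\}\cap E)\le C\,\mathrm{Leb}(\mathcal A).\tag{11}$$

Suppose that, outside an exponentially unlikely event, the coordinates before $k$ of the two processes differ by less than $\varepsilon=e^{-cN}$ at every site. Apply Lemma 2 with $R=\sqrt N$. By (11), part (a) and a union bound, outside another exponentially unlikely event, all $s_i$ lie in the cube and avoid its exceptional set. We may also assume that both Gram matrices are good and that $|\zeta^k|\le N$.

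The two values of $\mathbf v_{(k-1)}$ then differ by at most $N^C\varepsilon$. The same follows for $Q_{(k-1)},\alpha_k,\tau_k,B_k$ and $\Pi_k$. Hence the two values of $s^k$ differ by at most $N^C(\varepsilon+\sigma)$, which is again exponentially small. Induction on $k$, followed by the same estimate for the full vector $v$, proves (b). ∎

## C The Action and Its Hessian

### C.1 An Exact Density

Pad $\alpha_k$ and $B_k$ with zeros so that they act on $v$. Define $e_k(Q)$ by $e_k\cdot v=(s^k-\alpha_k\cdot v)/\tau_k$, using that $s^k$ is itself a feature. Set

$$\mathcal C(Q)=\big(B_k(Q)\,Q\,e_k(Q)\big)_{k\le n}\in\mathbb R^r,\qquad \rho^{-2}=\sigma^{-2}-1.$$

Let $\sigma>0$, and let $\mathbf e\in\mathbb R^N$ have entries $e_k\cdot v(s_i)$. When $Q_{(k-1)}$ is good, the conditional density of $s^k$ is

$$(2\pi\tau_k^2)^{-N/2}\,\sigma^{-r_k}\exp\Big(-\frac{|\mathbf e|^2}2-\frac{|\Pi_k\mathbf e|^2}{2\rho^2}\Big),\qquad |\Pi_k\mathbf e|^2=N|B_kQe_k|^2.$$

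Let $p_Q$ be the density of $\nu_Q$. Multiplying over $k$, the joint density of the $\sigma$-process on the good set is

$$\sigma^{-r}e^{-N|\mathcal C(Q)|^2/(2\rho^2)}\prod_{i=1}^Np_Q(s_i).\tag{12}$$

Let $\mathbb V$ be the linear span of the support of $vv^\top-Q_\infty$ under $\nu_\infty$. Identify $\mathbb V$ with $\mathbb R^d$ in such a way that this random element becomes a vector $Y(s)$ with mean zero and identity covariance. Write $\xi\in\mathbb R^d$ for $Q-Q_\infty\in\mathbb V$, and regard functions of $Q$ as functions of $\xi$. The matrix corresponding to $\xi$ is $\mathbb E_\infty[(\xi\cdot Y)\,vv^\top]$.

The function $\Lambda(\lambda)=\log\mathbb E_\infty e^{\lambda\cdot Y}$ is holomorphic near $0$, and $\Lambda(\lambda)=\frac12\lambda\cdot\lambda+\mathcal O(|\lambda|^3)$. Now $\log(p_Q/p_{Q_\infty})$ is a constant plus a quadratic form in $v$, with coefficients analytic in $Q$. By normalization, it equals $\vartheta(\xi)\cdot Y-\Lambda(\vartheta(\xi))$ for an analytic map $\vartheta$ with $\vartheta(0)=0$.

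Relative to $\nu_\infty^{\otimes N}$, the density (12) is therefore

$$\sigma^{-r}\exp\Big(N\mathcal E(\bar Y)-\frac{N|\mathcal C(\bar Y)|^2}{2\rho^2}\Big),\qquad \mathcal E(\xi)=\vartheta(\xi)\cdot\xi-\Lambda(\vartheta(\xi)),\tag{13}$$

where $\bar Y=\frac1N\sum_iY(s_i)$. Both $\mathcal E$ and $\mathcal C$ are analytic.

### C.2 Causality Makes the Hessian Nondegenerate

The range of $I-D$ lies in $\mathbb V$, and $\kappa$ is supported on $\mathbb V$. It is therefore enough to study both operators there.

**Lemma 4.** *The operator $D$ is invertible, and*

$$\mathcal E(\xi)-\tfrac12|\xi|^2=-\tfrac12|D\xi|^2+\mathcal O(|\xi|^3).$$

*Moreover, $\mathcal C(0)=0$ and $\mathcal C'(0)=UD$, where $UY=\psi$ and $UU^\top=I_r$.*

*Proof.* Put $R=\vartheta'(0)$. Since $\mathbb E_QY=\nabla\Lambda(\vartheta(\xi))$, we have $D=I-R$. Also $\mathcal E(\xi)=R\xi\cdot\xi-\frac12|R\xi|^2+\mathcal O(|\xi|^3)$, which is the stated expansion.

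Differentiating $\log p_Q$ at $Q_\infty$ in the direction $\xi$ gives

$$(R\xi)\cdot Y=\sum_{k=1}^n\frac1{\tau_k}\Big[\zeta^k\,\partial_\xi\alpha_k\cdot v+\big((\zeta^k)^2-1\big)\partial_\xi\tau_k\Big].$$

The $k$th summand has conditional mean zero given $s^0,\dots,s^{k-1}$. Let $\mathcal H_k\subset L^2(\nu_\infty)$ be the span of the entries of $v_{(k)}v_{(k)}^\top$, and let $\mathcal H_{-1}=\{0\}$.

Suppose that $\xi\cdot Y\perp\mathcal H_{k-1}$. Then $\xi$ does not move the block $Q_{(k-1)}$, so the first $k$ summands vanish. The remaining summands are orthogonal to $\mathcal H_k$, so $(R\xi)\cdot Y\perp\mathcal H_k$. Iterating gives $R^{n+1}=0$. Hence $D$ is invertible.

Under $\nu_Q$, the variable $e_k(Q)\cdot v=\zeta^k$ is centered and independent of $B_k(Q)v$. Hence $\mathcal C_k(Q)=B_k(Q-\mathbb E_Q[vv^\top])e_k$. It follows that $\mathcal C(0)=0$ and $\mathcal C'(0)=UD$, where $U$ maps a matrix $\dot Q\in\mathbb V$ to $(B_k\dot Qe_k)_k$. Then $UY=\psi$. Finally, $UU^\top=\mathbb E_\infty[\psi\psi^\top]=I_r$, because the $\zeta^k$ are independent innovations and $B_kQ_\infty B_k^\top=I$. ∎

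Put $m=d-r$ and rotate $\mathbb R^d$ so that $\ker\mathcal C'(0)=\mathbb R^m\times\{0\}$. Then

$$u=(\xi_1,\dots,\xi_m),\qquad w=\mathcal C(\xi)$$

are analytic coordinates near $0$. Denote the inverse map by $\xi(u,w)$ and its positive Jacobian by $\mathcal J(u,w)$. At the origin, $\partial\xi/\partial u_i$ is the $i$th coordinate vector.

### C.3 A Cramér Condition Normal to the Constraints

The vector $Y$ need not have a density. We only need to control its characteristic function $\varphi(\lambda)=\mathbb E_\infty e^{i\lambda\cdot Y}$ in the cone

$$\mathcal K_\beta=\{\lambda\in\mathbb R^d:\ |\lambda_i|\le\beta|\lambda|\text{ for all }i\le m\}.$$

**Lemma 5.** *There is $\beta>0$ such that, for every $\epsilon>0$, $\ \sup\{|\varphi(\lambda)|:\lambda\in\mathcal K_\beta,\ |\lambda|\ge\epsilon\}<1$.*

*Proof.* A unit vector $\omega\in\mathcal K_0$ has the form $\mathcal C'(0)^\top\theta$ with $\theta=(\theta_k)_k\ne0$. Let $k$ be the last index with $\theta_k\ne0$. The functions $B_{k'}$ and $e_{k'}$ depend only on $Q_{(k'-1)}$. Differentiating $\mathcal C_{k'}=B_{k'}Qe_{k'}$ for $k'\le k$ therefore gives

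$$\omega\cdot Y=\zeta^k\,\theta_k\cdot B_kv+\text{a function of }s^0,\dots,s^{k-1}.$$

The derivative in $s^k$ is $\theta_k\cdot B_kv/\tau_k$, whose mean square is $|\theta_k|^2/\tau_k^2>0$. By Lemma 2, there is a closed box on which $Y$ is $C^1$ and $|\partial_{s^k}(\omega'\cdot Y)|\ge c$ for all unit vectors $\omega'$ near $\omega$.

Restrict $\nu_\infty$ to this box and take its image under $\omega'\cdot Y$. The image has a fixed mass $p>0$. Its density and its support are bounded uniformly in $\omega'$. For $t\ge\epsilon$ and any phase $\alpha$, it thus gives mass at most $C_\epsilon\sqrt\iota$ to $\{x:1-\cos(tx-\alpha)<\iota\}$. Hence

$$1-|\varphi(t\omega')|=\min_\alpha\mathbb E_\infty\big[1-\cos(t\,\omega'\cdot Y-\alpha)\big]\ge\iota\,(p-C_\epsilon\sqrt\iota),$$

which is positive for small $\iota$. The neighborhoods of the vectors $\omega$ do not depend on $\epsilon$. Finitely many of them cover the unit vectors of $\mathcal K_0$, and hence those of $\mathcal K_\beta$ for small $\beta$. ∎

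## D Reduction to a Finite Dimensional Integral

### D.1 Cutoffs

Given $\delta>0$ and an integer $M\geq1$, let $\chi$ be the convolution of $\mathbf 1_{[-2\delta,2\delta]}$ with $M$ uniform densities on $[-\delta/M,\delta/M]$. Then $\chi=1$ on $[-\delta,\delta]$ and $\chi=0$ outside $[-3\delta,3\delta]$. Also $|\chi^{(k)}|\le(M/\delta)^k$ almost everywhere for $k\le M$.

**Lemma 6.** *Let $F$ be holomorphic near $[-3\delta,3\delta]+i[0,\delta]$, with $|F(x+it)|\le Ae^{-\Omega t}$ there for some $\Omega>0$. Then*

$$\Big|\int\chi F\,dx\Big|\le12\,\delta A\Big(\frac M{\delta\Omega}\Big)^M.$$

*Proof.* Let $I(t)=\int\chi(x)F(x+it)\,dx$. Integration by parts gives $|I^{(k)}(t)|\le6\delta A(M/\delta)^ke^{-\Omega t}$ for $k\le M$. Expand $I(0)$ around $t=\delta$ to order $M-1$, with integral remainder:

$$|I(0)|\le6\delta A\Big[e^{M-\Omega\delta}+\Big(\frac M\delta\Big)^M\int_0^\infty\frac{t^{M-1}e^{-\Omega t}}{(M-1)!}\,dt\Big].$$

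The second term in the bracket equals $(M/(\delta\Omega))^M$. The first is no larger, because $e^{1-x}\le1/x$ for $x>0$. ∎

By reflection, the same statement holds for the rectangle in the lower half plane.

### D.2 The Saddle Point Integral

Define

$$\Psi(\xi,\lambda)=\mathcal E(\xi)+\Lambda(\xi+i\lambda)-(\xi+i\lambda)\cdot\xi.$$

By Lemma 4,

$$\Psi(\xi,\lambda)=-\tfrac12|D\xi|^2-\tfrac12|\lambda|^2+\mathcal O(|\xi|^3+|\lambda|^3).\tag{14}$$

For $x=(u,\lambda)\in\mathbb R^{m+d}$, put $S(x)=\Psi(\xi(u,0),\lambda)$, $\mathcal J(x)=\mathcal J(u,0)$ and $q(x)=q(\xi(u,0))$. Also put $\mathcal F_j=O(q)\,e^{Nj\cdot(q-q_\infty)}$.

**Lemma 7.** *For small enough $\delta$ there is $j_0>0$ such that, uniformly for $|j|<j_0$,*

$$Z_N(j)=\Big(\frac N{2\pi}\Big)^{(m+d)/2}\int_{[-\delta,\delta]^{m+d}}e^{NS(x)}\mathcal J(x)\mathcal F_j(x)\,dx+\mathcal O(e^{-cN}).\tag{15}$$

*On this cube, $\mathrm{Re}\,S(x)\le-c|x|^2$.*

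*Proof.* Fix $\beta$ from Lemma 5. We choose a small $\epsilon$, then a much smaller $\delta$, and finally $j_0\le\delta^2$. We take $N$ large and set

$$\sigma=e^{-\delta^2N},\qquad M=\lfloor\delta^{3/2}N\rfloor.$$

Call an error *negligible* if it is $\mathcal O(e^{-cN})$ uniformly in $j$. Since $j_0$ is chosen last, this includes errors $\mathcal O(e^{-cN+CN|j|})$.

**Step 1: independent sites.** In the coordinates $(u,w)$, define the compactly supported function

$$\mathcal T(\xi)=\prod_i\chi(u_i)\prod_l\chi(w_l)\ \mathcal F_j(\xi)\,e^{N\mathcal E(\xi)}\,\sigma^{-r}e^{-N|w|^2/(2\rho^2)}.$$

By Lemma 3(a), we may restrict $Z_N(j)$ to a small neighborhood of $Q_\infty$. There the network agrees in law with the $0$-process, and $\mathcal F_j$ has gradient $\mathcal O(Ne^{N|j|})$. Lemma 3(b) lets us replace $Q^0$ by $Q^\sigma$, and Lemma 3(a) lets us use the product of cutoffs in place of the neighborhood. All these errors are negligible.

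By (13) and Fourier inversion, $Z_N(j)$ therefore equals, up to a negligible error,

$$\mathbb E_{\nu_\infty^{\otimes N}}\mathcal T(\bar Y)=\Big(\frac N{2\pi}\Big)^d\int_{\mathbb R^d}\widehat{\mathcal T}(N\lambda)\,\varphi(\lambda)^N\,d\lambda.\tag{16}$$

We have $\mathcal E(\xi)=\mathcal O(|\xi|^2)$, and each derivative of $\mathcal T$ costs at most a power of $N$ times $\sigma^{-1}$. Using derivatives up to order $d+1$, we obtain

$$\|\mathcal T\|_\infty+\|\widehat{\mathcal T}\|_{L^1}\le e^{C_1\delta^2N}\tag{17}$$

for large $N$. The constant $C_1$ is independent of $\epsilon$ and $\delta$.

**Step 2: high frequencies are negligible.** Consider $\lambda\notin[-\epsilon,\epsilon]^d$. By Lemma 5 and (17), those in $\mathcal K_\beta$ contribute at most $e^{C_1\delta^2N-c(\epsilon)N}$ to (16). This is negligible for small $\delta$.

If $\lambda\notin\mathcal K_\beta$, choose $i\le m$ with $|\lambda_i|>\beta|\lambda|$. Write $\widehat{\mathcal T}(N\lambda)$ as an integral over $(u,w)$, and fix all variables except $u_i$. The integrand is $\chi(u_i)$ times a holomorphic function of $u_i$.

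For complex $u_i$ of size $\mathcal O(\delta)$, we have $\partial_{u_i}(\lambda\cdot\xi)=\lambda_i+\mathcal O(\delta|\lambda|)$. In the appropriate half plane, this gives

$$|e^{-iN\lambda\cdot\xi}|\le e^{-N\beta|\lambda|\,|\mathrm{Im}\,u_i|/2}.$$

The other factors are bounded by $e^{C_1\delta^2N}$, after enlarging $C_1$. Lemma 6 with $\Omega=N\beta|\lambda|/2$ yields, for small $\delta$,

$$|\widehat{\mathcal T}(N\lambda)|\le Ce^{C_1\delta^2N}\Big(\frac{2\sqrt\delta}{\beta|\lambda|}\Big)^M\le Ce^{C_1\delta^2N-M}\Big(\frac\epsilon{|\lambda|}\Big)^M.$$

Since $\delta^{3/2}>C_1\delta^2$ for small $\delta$, these frequencies also make a negligible contribution.

**Step 3: shifting the low frequencies.** What remains is

$$\Big(\frac N{2\pi}\Big)^d\int\mathcal T(\xi)\int_{[-\epsilon,\epsilon]^d}e^{N(\Lambda(i\lambda)-i\lambda\cdot\xi)}\,d\lambda\,d\xi.$$

For each $\xi$, shift $i\lambda$ to $\xi+i\lambda$ by Cauchy's theorem, one coordinate at a time. On the connecting sides, $|\lambda|_\infty=\epsilon$ and the real shift is $\mathcal O(\delta)$. The real part of the inner exponent is therefore at most $-N\epsilon^2/4$ there. By (17), the sides are negligible.

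The shift combines $e^{N\mathcal E}$ with the inner exponential to give $e^{N\Psi(\xi,\lambda)}$. By (14) and the invertibility of $D$, we have $\mathrm{Re}\,\Psi\le-c(|\xi|^2+|\lambda|^2)$ on the whole domain of integration.

**Step 4: removing the smoothing.** Change variables to $(u,w)$. Apart from the factor $\sigma^{-r}e^{-N|w|^2/(2\rho^2)}$, the integrand now has $w$-gradient $\mathcal O(Ne^{N|j|})$. That factor is a Gaussian of width $\rho/\sqrt N$, with total mass

$$(2\pi/N)^{r/2}(1-\sigma^2)^{-r/2}.$$

We may therefore set $w=0$ and replace the $w$-integral by $(2\pi/N)^{r/2}$. The error is $\mathcal O(N^{d+1}\sigma e^{N|j|})$, which is negligible.

Finally, $\mathrm{Re}\,S\le-c\delta^2$ on the part of the domain outside $[-\delta,\delta]^{m+d}$, and the cutoffs equal one inside that cube. Since $d-r/2=(m+d)/2$, this proves (15). ∎

## E Proof of Theorems 1 and 2

**The saddle point.** By (14), $H=-\nabla^2S(0)$ is real and positive definite. For small $j$, the function $S_j=S+j\cdot(q-q_\infty)$ thus has a unique critical point $x_*(j)$ near $0$, which is holomorphic in $j$. Put $\Gamma(j)=S_j(x_*(j))$ and write

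$$S_j(x_*+x)-\Gamma(j)=-\tfrac12x^\top H_jx+V_j(x).$$

We can choose $c_0>0$ and $0<r_0<\delta$ so that two bounds hold for all small $j$. First, $\mathrm{Re}\,x^\top H_jx\ge4c_0|x|^2$ for real $x$. Second, $|V_j(x)|\le c_0|x|^2$ for complex $|x|\le r_0$.

Translate the cube in (15) by $x_*(j)=\mathcal O(|j|)$, and keep only the ball $|x|\le r_0/2$ around the new center. On the connecting sides and on the discarded part, $\mathrm{Re}\,S_j\le-c+C|j|$. Also $\Gamma(j)=\mathcal O(|j|^2)$. After decreasing $j_0$ and rescaling by $t=N^{-1/2}$, we get

$$e^{-N\Gamma(j)}Z_N(j)=(2\pi)^{-(m+d)/2}\int_{t|x|\le r_0/2}\Theta(t,x)\,dx+\mathcal O(e^{-cN}),$$

where

$$\Theta(t,x)=\big(\mathcal J\cdot O\circ q\big)(x_*+tx)\,\exp\big(-\tfrac12x^\top H_jx+t^{-2}V_j(tx)\big).$$

**The remainder.** For real $x$, the function $\Theta$ is holomorphic in $t$ on the disc $|t|\le r_0/|x|$, and is bounded there by $Ce^{-c_0|x|^2}$. By Cauchy's estimate, its Taylor coefficients satisfy

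$$|\Theta_k(x)|\le C(|x|/r_0)^ke^{-c_0|x|^2}.$$

Summing a geometric series, separately for $t|x|\le r_0/2$ and for $t|x|>r_0/2$, gives

$$\Big|\mathbf 1\{t|x|\le r_0/2\}\,\Theta(t,x)-\sum_{k<2K}\Theta_k(x)t^k\Big|\le2C\Big(\frac{2t|x|}{r_0}\Big)^{2K}e^{-c_0|x|^2}.$$

Since $|x|^{2K}\le K!\,(2/c_0)^Ke^{c_0|x|^2/2}$, the integral of the right side is at most $C^{K+1}K!\,N^{-K}$. The identity $\Theta(-t,-x)=\Theta(t,x)$ shows that the odd coefficients integrate to zero. Define

$$O_k(j)=(2\pi)^{-(m+d)/2}\int_{\mathbb R^{m+d}}\Theta_{2k}(x)\,dx.$$

These functions are holomorphic, and $|O_k(j)|\le C^{k+1}k!$. Because $e^{-cN}\le K!\,(cN)^{-K}$ for every $K$, we obtain (8) for all $K$ and all $N\geq N_0$, with $N_0$ independent of $K$. The coefficient bound covers the finitely many smaller $N$, after enlarging $C$.

Taking $O=1$ and $j=0$ gives $\mathcal J(0)/\sqrt{\det H}=1$. Hence $O_0(0)=O(q_\infty)$, and (7) holds.

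**The propagator.** We have $\nabla\Gamma(j)=q(x_*(j))-q_\infty$, so $\nabla^2\Gamma(0)=(\partial_xq)H^{-1}(\partial_xq)^\top$. By (14), this is the covariance of $q'(Q_\infty)\xi$ when $\xi$ has density proportional to $e^{-|D\xi|^2/2}$ on $\ker(UD)$.

For such $\xi$, the vector $D\xi$ is standard Gaussian on $\ker U$, so it has covariance $I-U^\top U$. Since $\mathrm{Cov}_\infty(Y)=I$ and $\mathbb E_\infty[Y\psi^\top]=U^\top$, this covariance is $\kappa$. This proves (9) and completes Theorem 2.

**Removing the indicator.** Let $\mathsf M$ be the largest operator norm among $W^0(0),\dots,W^{L-1}(0),w^L(0)$, divided by $\sqrt N$. Every moment of $\mathsf M$ is bounded uniformly in $N$. By (A1) and induction in (2)–(3), the root mean square of every field is bounded by a polynomial in $\mathsf M$. So is $|q|$.

Cauchy–Schwarz and Lemma 3(a) now give $\langle O(q)\rangle_N=Z_N(0)+\mathcal O(e^{-cN})$, and (6) follows from (8). For $K=\lfloor N/(eC)\rfloor$, the right side of (6) is at most $C(CK/N)^K\le Ce^{-K}$. ∎

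## F Consequences and Sharpness

We will use the following consequence of (7). If $O$ vanishes to order $2k$ at $q_\infty$, then $O_0=\dots=O_{k-1}=0$, and $O_k$ is the mean of the degree $2k$ Taylor term of $O$ under $\mathcal N(0,\Sigma)$.

### F.1 Proof of Corollary 1

For part 1, take $O=1$ and $j=i\omega/\sqrt N$ in Theorem 2 to get convergence of characteristic functions. Then apply Theorem 1 to linear and quadratic observables.

For part 2, apply Theorem 1 to the Taylor polynomial of $O$ of degree $2K-1$. The remainder is at most $C(|q-q_\infty|^{2K}+|q-q_\infty|^{2K'})$ for some $K'\ge K$, so its mean is $\mathcal O(N^{-K})$.

For part 3, we use the following theorem of Statulevičius [20, 21]. Suppose that a centered variable $X'$ of unit variance has $k$th cumulant at most $k!/A^{k-2}$ in absolute value for all $k\ge3$. If $A\geq C$ and $0\le z\le cA$, then

$$\Big|\log\frac{\mathbb P(X'\ge z)}{\mathbb P(\mathcal N(0,1)\ge z)}\Big|\le \frac{C(1+z^3)}A,$$

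with universal constants.

Condition on $|q-q_\infty|\le1$, and write $X=\omega\cdot(q-q_\infty)$. By Theorem 2, for large $N$ the function $\log\mathbb Ee^{NtX}$ is holomorphic on a fixed disc, where it equals $N\Gamma(t\omega)+\mathcal O(1)$. By Cauchy's estimates, $X$ has mean $\mathcal O(N^{-1})$ and variance $\varsigma^2/N+\mathcal O(N^{-2})$. Its $k$th cumulant is at most $C^kk!\,N^{1-k}$ in absolute value. The standardized variable thus satisfies the hypothesis with $A=c\sqrt N$.

Standardization moves the threshold $z$ by $\mathcal O(N^{-1/2}+z/N)$. If the new threshold is negative, we apply the cited theorem to $-X$. Removing the conditioning changes probabilities by $\mathcal O(e^{-cN})$. Both changes are absorbed in the stated error, provided that $z/\sqrt N$ is below a small constant. ∎

### F.2 Proof of Proposition 2

Let $X$ be the deviation from its limit of $\Phi^1_{aa}$, where $a=(1,0)$. It is the average of $N$ independent copies of a centered non-constant variable, so $\varsigma^2>0$.

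Set $O=\sum_{k\ge1}\pm X^{2k}$ for $|X|\le\frac12$, and $O=0$ otherwise. The coefficient $O_k$ equals $\pm(2k-1)!!\,\varsigma^{2k}$ plus a number that depends only on the earlier signs. Choosing the signs successively gives $|O_k|\ge(2k-1)!!\,\varsigma^{2k}\ge k!\,\varsigma^{2k}$.

For the second claim, take $O=\mathbf 1\{X>\iota\}$ with $\iota>0$ small. All its coefficients vanish. Each of the $N$ summands exceeds $\iota$ with some probability $p>0$, so $\langle O\rangle_N\ge p^N$. ∎

### F.3 Proof of Proposition 3

*Part 1.* We have $f^\infty_\mu(0)=0$, so all training inputs have nonzero limiting error signals at time $0$. Fix $\eta_0,\dots,\eta_{t-2}$ such that this remains true up to time $t-1$. For every $\eta_{t-1}>0$, the construction of App. A then reaches the forward pass at time $t$.

The features do not depend on the learning rates. The moments of the law (5) are analytic in its coefficients, and those coefficients are jointly analytic in $Q$ and $\eta_{t-1}$. By induction on $k$, $\Delta^\infty_\mu(t)$ is analytic in $\eta_{t-1}\in(0,\infty)$.

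Since $\phi$ is Lipschitz, $|f_\mu(t)-f_\mu(t-1)|\le C\eta_{t-1}(1+\mathsf M)^C$ for $\eta_{t-1}\le1$. Letting $N\to\infty$ and then $\eta_{t-1}\to0$ shows that $\Delta^\infty_\mu(t)\to\Delta^\infty_\mu(t-1)\ne0$. So $\Delta^\infty_\mu(t)$ vanishes for at most countably many values of $\eta_{t-1}$. The set of schedules for which no error signal up to time $t$ vanishes is open. Induction on $t$ and Fubini's theorem finish the proof.

*Part 2.* By exchangeability, $\langle O\rangle_N$ is the mean squared change of $g^1$ at the first neuron. Let $h$ and $z$ be the initial values of $h^1$ and $z^1$ at that neuron, and let $f$ be the initial prediction. After one step, its preactivation is $h-\eta_0\gamma fz\,\mathbf 1\{h>0\}$.

The event $E=\{0<h<N^{-1/2}\}$ has probability at least $cN^{-1/2}$. Given $W^0(0)$ and $W^1(0)$, the pair

$$(\sqrt N\gamma f,\ z)=\frac1{\sqrt N}\sum_{k=1}^Nw^L_k\,\big(\phi(h^2_k),\ \dot\phi(h^2_k)W^1_{k1}\big)$$

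is centered Gaussian. Conditionally on $E$, its covariance converges in probability to $\mathrm{diag}(\frac14,\frac12)$, by the law of large numbers.

Hence, with conditional probability bounded below, both $z\ge1$ and $\eta_0\gamma f\ge N^{-1/2}$. On this event the neuron switches off, and its value of $g^1$ changes from $z\ge1$ to $0$. Therefore $\langle O\rangle_N\ge cN^{-1/2}$. ∎
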